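\documentclass[acmsmall,nonacm]{acmart}
\usepackage[capitalize]{cleveref}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1.}\hspace{0.5mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Growing Scale-Free Networks from Feature Context Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When new nodes choose neighbors with probability proportional to a power of degree, the network is scale-free only if that power is exactly one. Why choosers should hit this value is a long-standing question in network science. We prove that a context effect can drive them to it. We grow a network with the linear context logit, in which the preference for popular nodes depends on the mean popularity of the choice set, and we determine exactly when the result is almost surely scale-free. The single critical point of preferential attachment opens into a two-dimensional wedge of parameters, throughout which the attachment exponent converges to one. Inside the wedge, one node also gains a deterministic positive fraction of all edges, a pattern observed in retweet networks. We find the growth rates of the other large nodes, which change character at degree exponent $1+e$. A context-free logit fitted to such a network reports linear preferential attachment, yet a single growth history identifies the true parameters.
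\end{abstract}

\maketitle

\section{Introduction}

Many networks are records of choices: authors pick papers to cite and users pick accounts to follow. Discrete choice models let us estimate the preferences behind these decisions~\cite{overgoor}. They also let us ask which preferences produce the structure we see in large networks, such as a power-law (\emph{scale-free}) degree distribution.

The best-known answer is preferential attachment~\cite{ba,brst}. If a node of degree $k$ is chosen with probability proportional to $k^\alpha$, then $\alpha=1$ gives a power law. This answer is fragile. For $\alpha<1$ the tail is lighter than any power, and for $\alpha>1$ the growing tree is essentially a star~\cite{krl,rtv,os}. In choice terms, $\alpha$ is the coefficient of log-degree in a multinomial logit (MNL), and nothing in that model favors the value one. Measured exponents are nonetheless close to one in several networks~\cite{jeong}. Krapivsky and Krioukov~\cite{kk} explicitly ask why the attachment kernel should be linear in so many unrelated systems.

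The MNL assumes that preferences do not depend on the available options. Tomlinson and Benson~\cite{tb} found that this assumption fails in network data. Their \emph{linear context logit} (LCL) lets each preference coefficient vary with the mean features of the choice set. It detects significant \emph{context effects} in the triadic closures of thirteen social networks, and they proposed extending it to edges between unrelated nodes. That extension contains a feedback loop, since choices change the network and the network is the context for later choices. To our knowledge, nothing has been proved about the networks that result.

\xhdr{The present work: context effects tune preferential attachment}
We analyze the LCL with log-degree as the feature and the whole network as the choice set. After $t$ choices, the attachment exponent is
\[
\alpha_t=\theta+a\cdot(\text{mean log-degree}),
\]
where $\theta$ is the base preference and $a$ is the context effect. Our main result (\cref{thm:wedge}) is a necessary and sufficient condition for the network to be almost surely scale-free. The condition describes an unbounded wedge in the $(\theta,a)$-plane, whose apex is linear preferential attachment. Everywhere in the wedge, $\alpha_t\to1$. For instance, choosers with no base preference for popularity ($\theta=0$) grow a scale-free tree for every $a\ge2.7$.

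The mechanism is negative feedback. When $\alpha_t>1$, a few nodes absorb the new edges, so the mean log-degree falls and $\alpha_t$ falls with it. When $\alpha_t<1$, edges are spread widely and $\alpha_t$ rises. The long-run mean log-degree of the context-free model jumps at $\alpha=1$, so a whole range of parameters balances there. The same happens for nonlinear context effects and for LCLs with more features (\cref{prop:nonlinear,prop:features}).

Our second result (\cref{thm:hub}) describes how the balance is maintained inside the wedge. If $\gamma$ is the degree exponent, then $\alpha_t-1\sim\log(\gamma-1)/\log t$. This excess is too small to affect typical nodes, but it lets exactly one node collect a positive fraction of the edges. The second-largest degree is $t^{1-o(1)}$ if $\gamma\le1+e$, and it is polynomially smaller if $\gamma>1+e$. Finally, we show what can be learned from observing such a network (\cref{prop:est}).

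\xhdr{Additional related work}
Redirection~\cite{kr} explains linearity by a local rule whose kernel is affine for every parameter value, and the self-organizing rewiring model of Lynn et al.~\cite{lynn} assumes a linear kernel. Krapivsky and Krioukov~\cite{kk} argue that slightly superlinear attachment looks scale-free for a long time before it degenerates. In our setting, linearity results from the dynamics and the power law persists in the limit. Recent work on multi-type attachment~\cite{bbc} keeps the exponent fixed and again finds power laws only at exponent one.

The networks we obtain are closest to the Superstar model of Bhamidi, Steele, and Zaman~\cite{bsz}, which fits retweet graphs by sending a prescribed fraction of edges to a designated node and attaching the rest linearly. We recover its degree distribution with none of these ingredients assumed, although our other large degrees grow faster. Condensation of edges also arises from fitness under a linear kernel~\cite{bb} and from growth optimized toward a prescribed power law~\cite{small}.

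Feeding an order parameter back into a control parameter is a known route to self-organized criticality~\cite{btw,sornette}, with rigorous instances for forest fires~\cite{rt} and the Curie--Weiss model~\cite{cg}. Our proofs borrow the limit-path method of stochastic approximation~\cite{benaim}, fluid limits for degree counts~\cite{csv}, the idea of instantaneous gelation~\cite{bk}, and M\'ori's degree martingales~\cite{mori}. The usual embedding in a branching process~\cite{rtv,os} is unavailable, because all nodes interact through $\alpha_t$.

\section{Discrete Choice Background}

A chooser selects one item from a finite choice set $C$, where item $i$ has features $x_i\in\R^d$. Following Tomlinson and Benson~\cite{tb}, we consider choice probabilities
\[
\Pr(i,C)=\frac{\exp([\theta+F(C)]^Tx_i)}{\sum_{j\in C}\exp([\theta+F(C)]^Tx_j)},
\qquad F(C)=\frac1{|C|}\sum_{j\in C}f(x_j).
\]
The case $f=0$ is the MNL~\cite{mcfadden}. The LCL takes $f(x)=Ax$, so that $F(C)=Ax_C$, where $x_C$ is the mean feature vector of $C$. With one feature, we write $a$ for the single entry of $A$.

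\section{A Model of Network Growth with Context Effects}

Fix an integer $m\ge1$ and an offset $\beta>0$. We start from node $1$. Nodes $2,3,\dots$ arrive in turn, and each forms $m$ edges by choosing among the earlier nodes. Repeats are allowed, and degrees are updated after each choice. After $t$ choices, the choice set is $C_t=\{1,\dots,n_t\}$ with $n_t=1+\lfloor t/m\rfloor$. Node $i$ becomes available at time $b_i=m(i-1)$.

Let $k_i(t)$ be the in-degree of node $i$ and $w_i(t)=\beta+k_i(t)$ its \emph{weight}. When $\beta=m$, the weight of every node but the first is its total degree. The feature of node $i$ is $\log w_i(t)$, which we call its log-degree. The next choice is therefore node $i$ with probability
\begin{equation}\label{eq:model}
\frac{w_i(t)^{\alpha_t}}{Z_t},\qquad\text{where}\quad
Z_t=\sum_{j\in C_t}w_j(t)^{\alpha_t},\quad
\alpha_t=\frac1{n_t}\sum_{j\in C_t}\varphi(k_j(t)),
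\end{equation}
and $\varphi(k)=\theta+f(\log(\beta+k))$. For the LCL, $\varphi(k)=\theta+a\log(\beta+k)$. We always assume that the increments $\Delta_k=\varphi(k+1)-\varphi(k)$ tend to zero.

Let $\hat p_k(t)$ be the fraction of nodes in $C_t$ with in-degree $k$. The network is \emph{scale-free with exponent $\gamma$} if $\hat p(t)$ converges to a distribution $p$ with $p_k\sim Ck^{-\gamma}$ for some $C>0$. We write $\ip p\psi=\sum_kp_k\psi(k)$ and $T_k(p)=\sum_{j>k}p_j$.

The limits we meet are the Waring distributions $\pi^u$, $u\ge0$, defined by
\begin{equation}\label{eq:waring}
T_k(\pi^u)=u(\beta+k)\pi^u_k=\prod_{j=0}^k\frac{u(\beta+j)}{1+u(\beta+j)}.
\end{equation}
For $u>0$, this is a power law with exponent $\gamma=1+1/u$. Its mean is $u\beta/(1-u)$ for $u<1$, which equals $m$ at
\[
u_0=\frac m{m+\beta}.
\]
The tails increase with $u$, so $L(u)=\sum_k\pi^u_k\log(\beta+k)$ is continuous and strictly increasing on $[0,u_0]$, with $L(0)=\log\beta$.

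\begin{example}\label{ex:tree}
For $m=\beta=1$, the network is a tree and $\pi^{u_0}$ is the Barab\'asi--Albert distribution, with $\gamma=3$. Here
\[
L(u_0)=\sum_{k\ge1}\frac{2\log(1+1/k)}{(k+1)(k+2)}\approx0.37 .
\]
\end{example}

\section{The Scale-Free Phase of the LCL}

This section contains three results. The main one determines the parameters for which the LCL is almost surely scale-free. The other two show that the phenomenon requires neither a linear context effect nor a single feature.

\begin{theorem}\label{thm:wedge}
The LCL network is almost surely scale-free if and only if $(\theta,a)=(1,0)$ or
\begin{equation}\label{eq:wedge}
\theta+a\log\beta<1\le\theta+aL(u_0).
\end{equation}
Under \eqref{eq:wedge}, almost surely $\alpha_t\to1$ and $\hat p(t)\to\pi^u$, where $u\in(0,u_0]$ is the unique solution of $\theta+aL(u)=1$. In particular, every exponent $\gamma\ge2+\beta/m$ occurs.
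\end{theorem}

The proof uses four lemmas about the deterministic paths that the degree distribution follows in logarithmic time.

Let $\mathcal P$ be the set of distributions on $\{0,1,\dots\}$ with mean at most $m$. It contains every $\hat p(t)$, and it is compact under coordinatewise convergence. The map $p\mapsto\ip p\psi$ is continuous on $\mathcal P$ whenever $\psi(k)=o(k)$, so $\alpha_t=\ip{\hat p(t)}\varphi$ is bounded. At least half of the nodes have in-degree at most $2m$, so $v_t=t/Z_t$ is bounded too.

A \emph{fluid path} consists of a continuous $p:\R\to\mathcal P$ and a bounded measurable $v:\R\to[0,\infty)$ with the following properties. Writing
\[
\alpha(s)=\ip{p(s)}\varphi,\qquad J_k(s)=v(s)(\beta+k)^{\alpha(s)}p_k(s),\qquad y(s)=\sum_kJ_k(s),
\]
we require that
\begin{gather}
T_k(p(s))=\int_0^\infty e^{-\tau}J_k(s-\tau)\,d\tau\quad\text{for all $k$ and $s$},\label{eq:F1}\\
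y\le m\ \text{ a.e.},\qquad y=m\ \text{ a.e. on }\{\alpha<1\}.\label{eq:F2}
\end{gather}
Here $J_k$ is the rate at which nodes of in-degree $k$ are chosen. The remainder $m-y$ goes to nodes whose degrees diverge.

\begin{lemma}\label{lem:fluid}
Almost surely, every sequence $s_j\to\infty$ has a subsequence along which $\hat p(\lfloor e^{s_j+s}\rfloor)\to p(s)$ locally uniformly in $s$ and $v_{\lfloor e^{s_j+s}\rfloor}\to v(s)$ weak-$*$ in $L^\infty(\R)$, for some fluid path $(p,v)$.
\end{lemma}
\begin{proof}
Put $\hat J_k(t)=v_t(\beta+k)^{\alpha_t}\hat p_k(t)$, so that $\sum_k\hat J_k(t)=t/n_t\to m$. The count $n_tT_k(\hat p(t))$ rises by one exactly when a node of in-degree $k$ is chosen, which has conditional probability $(n_t/t)\hat J_k(t)$. By the strong law for martingales with bounded increments, almost surely for every $k$,
\[
T_k(\hat p(t))=\frac1t\sum_{r<t}\hat J_k(r)+o(1)
=\int_0^\infty e^{-\tau}\hat J_k(\lfloor te^{-\tau}\rfloor)\,d\tau+o(1).
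\]
Each $\hat p_k$ changes by $O(1/t)$ per step, so the Arzel\`a--Ascoli and Banach--Alaoglu theorems give a convergent subsequence. Along it, the rescaled $\hat J_k$ converge weak-$*$ to $J_k$. This gives \eqref{eq:F1}, and summing over finitely many $k$ at a time gives $y\le m$. Where $\alpha(s)<1$, the bound on the mean makes $\sum_k(\beta+k)^{\alpha_t}\hat p_k(t)$ converge to $\sum_k(\beta+k)^{\alpha(s)}p_k(s)$. There $v_t$ converges pointwise, and $y=m$.
\end{proof}

We record three facts for working with fluid paths. First, if $\psi$ has bounded increments, then summing \eqref{eq:F1} shows that $\ip p\psi$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:test}
\ip p\psi'=\psi(0)-\ip p\psi+\sum_kJ_k\,[\psi(k+1)-\psi(k)].
\end{equation}
Second, $p(s)$ has a \emph{birth representation}. It is the law at time $s$ of a pure birth process with rates $v(\cdot)(\beta+k)^{\alpha(\cdot)}$, started from $0$ at time $s-\tau$, where $\tau$ is an independent exponential variable of mean one. Indeed, both solve $p_k'=\mathbf 1_{k=0}-p_k+J_{k-1}-J_k$ with $J_{-1}=0$. For given $v$ and $\alpha$, this triangular system has only one bounded solution on $\R$. Third, for a bounded Lipschitz function $g$ on $\R$ and a constant $\kappa>0$,
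\begin{equation}\label{eq:barrier}
g'\le-\kappa g\ \text{ a.e. on }\{g>0\}\quad\Longrightarrow\quad g\le0,
\end{equation}
because a positive value would grow exponentially backward in time.

\begin{lemma}\label{lem:super}
On every fluid path, $v=0$ almost everywhere on $\{\alpha>1\}$. If $\varphi(0)\le1$, then $\alpha\le1$ everywhere.
\end{lemma}
\begin{proof}
Suppose that $\alpha\ge1+\eps$ on $[s_1,s_2]$ and $\int_{s_1}^{s_2}v>0$. On this interval, the birth rates are at least $\kappa v(s)(k+1)^{1+\eps}$ for some $\kappa>0$. The explosion time of a process with rates $\kappa(k+1)^{1+\eps}$ is a sum of independent exponentials with summable means. It is therefore smaller than $\int_{s_1}^{s_2}v$ with positive probability. The birth representation then gives $\sum_kp_k(s_2)<1$, a contradiction.

By \eqref{eq:test}, it follows that $\alpha'=\varphi(0)-\alpha$ on $\{\alpha>1\}$. Now apply \eqref{eq:barrier} to $\alpha-1$.
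\end{proof}

Next we rule out visits below one. The difficulty is that the drift of $\alpha$ depends on the entire degree distribution, which retains a memory of earlier exponents. We control this memory by comparing with $\pi^{u_0}$ after normalizing by total weight.

\begin{lemma}\label{lem:sub}
Let $\varphi$ be strictly increasing with $\varphi(0)<1$. Suppose that either
\begin{enumerate}
\item[(a)] $\Delta_k$ is nonincreasing, $(\beta+k)\Delta_k$ is concave in $k$, and $\ip{\pi^{u_0}}\varphi\ge1$; or
\item[(b)] $1-\varphi(0)\le\Delta_0T_0(\pi^{u_0})$.
\end{enumerate}
Then $\alpha\equiv1$ on every fluid path.
\end{lemma}
\begin{proof}
By \cref{lem:super}, $\alpha\le1$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_kJ_k\Delta_k\ge1-\varphi(0)\quad\text{a.e. on }\{\alpha<1\},
\end{equation}
since then $\alpha'\ge1-\alpha$ on that set and \eqref{eq:barrier} applies to $1-\alpha$.

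Let $M=\sum_k(\beta+k)p_k\in[\beta,\beta+m]$ and $q_k=(\beta+k)p_k/M$. The vector $J$ is proportional to $q$ reweighted by the nonincreasing factor $(\beta+k)^{\alpha-1}$. Chebyshev's sum inequality therefore gives
\begin{equation}\label{eq:cheb}
\sum_kJ_ke_k\ge y\sum_kq_ke_k\quad\text{for every bounded nonincreasing sequence $(e_k)$.}
\end{equation}

\emph{Case (a).} For $K\ge0$, put $\psi_K(k)=\beta+\min(k,K)$ and $R_K=\ip p{\psi_K}/M$. By \eqref{eq:test}, $M'=\beta-M+y$. Using \eqref{eq:test} again and then \eqref{eq:cheb},
\[
MR_K'=\beta-(\beta+y)R_K+\sum_{k<K}J_k
\ge\beta-\beta R_K-y\Big(R_K-\sum_{k<K}q_k\Big).
\]
The last bracket is $(\beta+K)\sum_{k\ge K}p_k/M\ge0$. It equals $R_0$ for $K=0$ and $(\beta+K)(R_K-R_{K-1})$ for $K\ge1$. Since $y\le m$,
\begin{align*}
MR_0'&\ge\beta-(\beta+m)R_0,\\
MR_K'&\ge\beta-\beta R_K-m(\beta+K)(R_K-R_{K-1})\qquad(K\ge1).
\end{align*}
Let $q^0$ and $R_K^0$ be the corresponding quantities for $\pi^{u_0}$. By \eqref{eq:waring}, the constant distribution $\pi^{u_0}$ satisfies \eqref{eq:F1} with $J_k=mq^0_k$. The same computation shows that the right-hand sides above vanish at $R^0$. Applying \eqref{eq:barrier} to $R_K^0-R_K$ for $K=0,1,\dots$ in turn, we obtain $R_K\ge R_K^0$ for all $K$.

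Now let $\psi(k)=(\beta+k)\Delta_k$. Put $\sigma_k=\psi(k+1)-\psi(k)$ for $k\ge0$ and $\sigma_{-1}=\Delta_0$. The sequence $\sigma$ is nonincreasing, by concavity and because $\Delta_1\le\Delta_0$. It tends to zero because $\psi(k)=o(k)$. Comparing increments and values at $0$ gives $\psi=\sum_K\mu_K\psi_K$, where $\mu_K=\sigma_{K-1}-\sigma_K\ge0$. On $\{\alpha<1\}$ we have $y=m$, so
\[
\sum_kJ_k\Delta_k\ge m\sum_kq_k\Delta_k=m\sum_K\mu_KR_K
\ge m\sum_K\mu_KR_K^0=\sum_kT_k(\pi^{u_0})\Delta_k .
\]
The last sum is $\ip{\pi^{u_0}}\varphi-\varphi(0)$, which proves \eqref{eq:goal}.

\emph{Case (b).} On $\{\alpha<1\}$ we have $\Delta_0T_0(p)\le\alpha-\varphi(0)<\Delta_0T_0(\pi^{u_0})$, so $p_0\ge\pi_0^{u_0}$. By \eqref{eq:cheb}, $J_0\ge mq_0\ge u_0\beta\pi_0^{u_0}=T_0(\pi^{u_0})$, which again proves \eqref{eq:goal}.
\end{proof}

When $\alpha\equiv1$, condition \eqref{eq:F2} no longer determines $v$. A maximum principle shows that $v$ still cannot vary.

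\begin{lemma}\label{lem:rigid}
Let $\varphi$ be strictly increasing. On a fluid path with $\alpha\equiv1$, we have $v=u$ almost everywhere and $p\equiv\pi^u$, where $u\in[0,u_0]$ is the unique solution of $\ip{\pi^u}\varphi=1$.
\end{lemma}
\begin{proof}
Let $Y_r$ be the birth process with rates $\beta+k$ and $Y_0=0$, and let $G(r)=\E\varphi(Y_r)$. The derivative $G'(r)=\E[(\beta+Y_r)\Delta_{Y_r}]$ is continuous and positive. With $V(s,\tau)=\int_{s-\tau}^sv$, the birth representation says that $p(s)$ is the law of $Y_{V(s,\tau)}$ for exponential $\tau$. Hence
\[
h(s):=\sum_k(\beta+k)\Delta_kp_k(s)=\int_0^\infty e^{-\tau}G'(V(s,\tau))\,d\tau
\]
and, by Tonelli's theorem,
\[
1-\varphi(0)=\int_0^\infty e^{-\tau}[G(V(s,\tau))-G(0)]\,d\tau
=\int_0^\infty e^{-\tau}G'(V(s,\tau))\,v(s-\tau)\,d\tau .
\]
On the other hand, $\alpha'=0$ and \eqref{eq:test} give $v(s)h(s)=1-\varphi(0)$. So for almost every $s$,
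\begin{equation}\label{eq:mean}
v(s)=\int_0^\infty\kappa_s(\tau)\,v(s-\tau)\,d\tau,\qquad
\kappa_s(\tau)=e^{-\tau}G'(V(s,\tau))/h(s).
\end{equation}
Each $\kappa_s$ is a probability density. Since $v$ and $h$ are bounded, $\kappa_s$ is bounded away from zero on each compact interval, uniformly in $s$.

Let $u$ be the essential supremum of $v$, and choose times $s_j$ that satisfy \eqref{eq:mean} and have $v(s_j)\to u$. Then $\int\kappa_{s_j}(\tau)[u-v(s_j-\tau)]\,d\tau\to0$ with a nonnegative integrand, so $V(s_j,\tau)\to u\tau$ for every $\tau$. Thus $p(s_j)$ converges to the law of $Y_{u\tau}$, which is $\pi^u$. It follows that $\pi^u\in\mathcal P$ and $\ip{\pi^u}\varphi=1$. The same argument applies to the essential infimum of $v$. Since $\ip{\pi^u}\varphi$ is strictly increasing in $u$, the two coincide.
\end{proof}

\begin{proof}[Proof of \cref{thm:wedge}]
\emph{Sufficiency.} Condition \eqref{eq:wedge} forces $a>0$. With $w=\beta+k$, we have $\Delta_k=a\log(1+1/w)$, which is decreasing. The function $w\log(1+1/w)$ has second derivative $-1/(w(w+1)^2)<0$. So \cref{lem:sub}(a) and \cref{lem:rigid} leave $(\pi^u,u)$ as the only fluid path, and $u>0$ because $\varphi(0)<1$. \Cref{lem:fluid} gives the claimed limits. If $(\theta,a)=(1,0)$, then $v_t=t/(t+\beta n_t)\to u_0$, and \cref{lem:fluid} with the birth representation gives $\hat p(t)\to\pi^{u_0}$.

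\emph{Necessity.} Suppose that $\hat p(t)\to p$, and let $\alpha=\ip p\varphi$. \Cref{lem:fluid} gives a fluid path with constant $p$, so $T_k(p)=v(\beta+k)^\alpha p_k$ almost everywhere. Taking $k=0$ shows that $p_0>0$ and that $v$ is constant. Hence
\[
T_k(p)=\prod_{j=0}^k\frac{v(\beta+j)^\alpha}{1+v(\beta+j)^\alpha}.
\]
If $\alpha<1$, this decays faster than any power. If $\alpha>1$, it vanishes by \cref{lem:super}. A scale-free limit must therefore have $\alpha=1$ and $p=\pi^u$, so $\theta+aL(u)=1$ for some $u\in(0,u_0]$. For $a>0$ this is \eqref{eq:wedge}, and for $a=0$ it gives $\theta=1$.

For $a<0$ it gives $\varphi(0)>1+\eps$ for some $\eps>0$. We show that in this case the network fails to be scale-free with positive probability. Let $e_t=t-k_1(t)$ count the choices that miss node $1$. Suppose that $e_t\le\eta t$, with $\eta$ small and $t$ large. Then $T_0(\hat p(t))\le m\eta+1/n_t$, so $1+\eps\le\alpha_t\le\varphi(0)$ by continuity on $\mathcal P$. The next choice misses node $1$ with probability at most
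\[
C\,\frac{t+(\eta t)^{\alpha_t}}{t^{\alpha_t}}\le C(t^{-\eps}+\eta^{1+\eps})\le\eta/2,
\]
where $C$ does not depend on $\eta$ or $t$. With positive probability, the first $N$ choices all go to node $1$. From then until $e_t>\eta t$, the count $e_t$ is dominated by a sum of independent Bernoulli$(\eta/2)$ variables. By Hoeffding's inequality, it ever exceeds $\eta t$ with probability at most $\sum_{t\ge N}e^{-\eta^2t/2}$, which is below one for large $N$. On the remaining event $\alpha_t\ge1+\eps$ for all $t\ge N$, so there is no scale-free limit.
\end{proof}

The lemmas apply directly to nonlinear context effects.

\begin{proposition}\label{prop:nonlinear}
Under the hypotheses of \cref{lem:sub}, almost surely $\alpha_t\to1$ and $\hat p(t)\to\pi^u$, where $u\in(0,u_0]$ solves $\ip{\pi^u}\varphi=1$. In particular, every strictly increasing context effect with $\Delta_k\to0$ produces scale-free networks for an open interval of base preferences $\theta$.
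\end{proposition}
\begin{proof}
Combine \cref{lem:fluid,lem:sub,lem:rigid}. Changing $\theta$ shifts $\varphi(0)$ and leaves $\Delta_0$ fixed, so hypothesis (b) and $\varphi(0)<1$ hold on an interval.
\end{proof}

We can also add features. Suppose that $x_i=(\log w_i,z_i)\in\R^d$, where the fixed attributes $z_i$ take finitely many values $z$, with limiting frequencies $\nu_z>0$.

\begin{proposition}\label{prop:features}
There is an open set of parameters $(\theta,A)$ on which, almost surely, the $d$-feature LCL network is scale-free and its log-degree coefficient tends to one. For every $A$ with $A_{11}>0$ and all $\theta_2,\dots,\theta_d$, this set contains an interval of values of $\theta_1$.
\end{proposition}
\begin{proof}
Apply the proof of \cref{lem:fluid} to the degree distribution $p^z$ of each attribute value, and let $p=\sum_z\nu_zp^z$. The mean attributes converge, so $\alpha=\ip p\varphi$ with $\varphi(k)=\theta_1+\theta'+A_{11}\log(\beta+k)$, where $\theta'$ is linear in $A$. The birth rates for $p^z$ are $vf_z(\beta+k)^\alpha$, where $f_z>0$ is the exponential of the utility of the attributes $z$. This factor is a continuous function of the mean log-degree, which lies in $[\log\beta,\log(\beta+m)]$. So all ratios $f_z/f_{z'}$ are at most some $\Gamma\ge1$ that is continuous in the parameters and does not involve $\theta_1$.

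Let $J_k$ be the total rate over all $z$. Then \eqref{eq:F1}, \eqref{eq:F2}, and the proof of \cref{lem:super} are unchanged. In case (b) of \cref{lem:sub}, the bound on $J_0$ becomes $J_0\ge mq_0/\Gamma$. Hence $\alpha\equiv1$ whenever $0<1-\varphi(0)<\Delta_0T_0(\pi^{u_0})/\Gamma$. This fixes the mean log-degree, and with it every $f_z$. The proof of \cref{lem:rigid}, with $G(r)=\sum_z\nu_z\E\varphi(Y_{f_zr})$, now gives $p\equiv\sum_z\nu_z\pi^{uf_z}$ for a unique $u>0$. This is a power law with exponent $1+1/(u\max_zf_z)$.
\end{proof}

\section{Hubs in the Scale-Free Phase}

In the interior of the wedge we have $u<u_0$, so the mean of $\pi^u$ is less than $m$. The limiting distribution misses a fraction
\[
\rho=1-\frac{u\beta}{m(1-u)}=1-\frac{\beta}{m(\gamma-2)}
\]
of the edges. Fluid paths cannot tell whether these edges go to one node or are spread over many. We now show that they go to one.

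\begin{theorem}\label{thm:hub}
Suppose that both inequalities in \eqref{eq:wedge} are strict, or more generally that \cref{prop:nonlinear} applies with $u<u_0$. Let $c=\log(\gamma-1)$, and let $\zeta$ be the smallest solution of $\zeta=e^{-c(1-\zeta)}$. Almost surely:
\begin{enumerate}
\item[i.] There is a node $i^*$ with $k_{i^*}(t)/t\to\rho$, and $\max_{i\ne i^*}k_i(t)=o(t)$.
\item[ii.] $(\alpha_t-1)\log t\to c$.
\item[iii.] The second-largest degree is $t^{\zeta+o(1)}$, as is the degree of each fixed node $i\ne i^*$. If $\gamma>1+e$, then $\zeta<1$. If $\gamma\le1+e$, then $\zeta=1$ and $k_i(t)=t\exp(-(\log t)^{c+o(1)})$ for each fixed $i\ne i^*$.
\end{enumerate}
\end{theorem}

\begin{example}
Take the tree of \cref{ex:tree} with $\theta=0$ and $a=1/L(1/3)\approx4.1$. Then $\gamma=4$, and one node receives half of the edges. These values match the Superstar model with parameter $1/2$. The second-largest degree has order $t^{1/3}$ in that model~\cite{bsz}, whereas here it is $t^{\zeta+o(1)}$ with $\zeta\approx0.83$.
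\end{example}

This proof also uses four lemmas. All of their statements hold almost surely, and implicit constants and thresholds may be random.

Let $\eps_t=\alpha_t-1$ and $D_t=\max_iw_i(t)$. Then $\eps_t\to0$, and $D_t\to\infty$ because $\pi^u$ has unbounded support. Let $B=\beta/(m(1-u))$, and note that
\[
B+\rho=1+\beta/m,\qquad \rho=1-uB,\qquad B+\rho e^c=1/u .
\]
Given $\eta>0$, fix a large $K$. For large $t$, the sums of $w_i$ and of $w_i^{\alpha_t}$ over nodes with $k_i\le K$ are both within $\eta t$ of $Bt$. The remaining nodes have total weight at most $(\rho+\eta)t$. Therefore
\begin{equation}\label{eq:Z}
(B-\eta)t+D_t^{\alpha_t}\le Z_t\le(B+\eta)t+(\rho+\eta)\,t\max(1,D_t^{\eps_t}).
\end{equation}
Also, the only fluid path has $v=u$. Applying \cref{lem:fluid} on unit intervals of logarithmic time shows that, for each $\eta>0$, all large $r$, and all $t\ge r$,
\begin{equation}\label{eq:U}
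\Big|\sum_{n=r}^{t-1}\frac1{Z_n}-u\log\frac tr\Big|\le\eta\Big(1+\log\frac tr\Big).
\end{equation}

\begin{lemma}\label{lem:feedback}
We have $\liminf\eps_t\log t\ge c$. On the event that $D_t/t\to\rho$, we also have $\eps_t\log t\to c$ and $Z_t/t\to1/u$.
\end{lemma}
\begin{proof}
For a constant $c'>0$, define
\[
S_t=\sum_{i\in C_t}[\varphi(k_i(t))-\varphi(0)]-\frac tm\Big(1-\varphi(0)+\frac{c'}{\log t}\Big)
=\frac tm\Big(\eps_t-\frac{c'}{\log t}\Big)+O(1).
\]
The sum over $i$ grows by $\Delta_k$ when a node of in-degree $k$ is chosen. Recall that $\Delta_k\to0$, $\alpha_t\to1$, and $\hat p(t)\to\pi^u$, and that $u\sum_k(\beta+k)\Delta_k\pi_k^u=1-\varphi(0)$ by \eqref{eq:waring}. So $S_{t+1}-S_t$ has conditional mean
\[
\frac{1-\varphi(0)}m\Big(\frac{v_t}u-1\Big)+o(1).
\]
The martingale part of $S_t$ is $O(t^{2/3})$ by Azuma's inequality and the Borel--Cantelli lemma.

Take $c'<c$. At large times with $\eps_t\log t\le c'$, the upper bound in \eqref{eq:Z} gives $Z_t/t\le B+\rho e^{c'}+o(1)$. Since $B+\rho e^{c'}<1/u$, the drift of $S_t$ is then positive. Each run of consecutive such times begins with $S\ge-O(1)$, because the increments of $S$ are bounded. So $S_t\ge-O(t^{2/3})$ throughout the run, which proves $\liminf\eps_t\log t\ge c'$.

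Now let $D_t/t\to\rho$ and take $c'>c$. At large times with $\eps_t\log t\ge c'$, the lower bound in \eqref{eq:Z} gives $Z_t/t\ge B+\rho e^{c'}-o(1)$, so the drift is negative. The same argument gives $\limsup\eps_t\log t\le c'$. Finally, \eqref{eq:Z} gives $Z_t/t\to B+\rho e^c$.
\end{proof}

In particular, $\eps_t>0$ for all large $t$. Node $i$ is chosen with probability $w_i(t)\lambda_i(t)$, where $\lambda_i(t)=w_i(t)^{\eps_t}/Z_t$. We compare weights with the accumulated growth rates
\[
\Lambda_i(t)=\sum_{n=b_i}^{t-1}\lambda_i(n),\qquad
\Lambda_*(t)=\sum_{n<t}D_n^{\eps_n}/Z_n .
\]

\begin{lemma}\label{lem:mart}
The following bounds hold.
\begin{enumerate}
\item[(a)] For each $i$, $\log w_i(t)=\Lambda_i(t)+O(1)$. Also, $\Lambda_*(t)\le\log D_t+O(1)$.
\item[(b)] For all large $i$ and all $t\ge b_i$, $w_i(t)\le(\log i)^2e^{\Lambda_i(t)}$.
\item[(c)] Fix $\kappa>1$ and let $I_j=\{i:\kappa^j\le i<\kappa^{j+1}\}$. As $j\to\infty$,
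\[
\sup_t\sum_{i\in I_j\cap C_t}w_i(t)e^{-\Lambda_i(t)}\le(\beta+o(1))|I_j|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $H(k)=\sum_{j<k}1/(\beta+j)=\log(\beta+k)+O(1)$. Then $H(k_i(t))-\Lambda_i(t)$ is a martingale with variance at most $\sum_j(\beta+j)^{-2}$, so it converges. Next, let $\xi_n=1/D_n$ if the oldest node of weight $D_n$ is chosen at step $n$, and $\xi_n=0$ otherwise. The nonzero $\xi_n$ are distinct numbers of the form $1/(\beta+j)$. So $\sum_{n<t}\xi_n\le\log D_t+O(1)$, and the martingale $\sum_{n<t}\xi_n-\Lambda_*(t)$ converges for the same reason as before.

(b) Write $(w)_\ell=w(w+1)\cdots(w+\ell-1)$. One step multiplies the conditional mean of $(w_i)_\ell$ by $1+\ell\lambda_i$, so $(w_i)_\ell e^{-\ell\Lambda_i}$ is a supermartingale. By the maximal inequality, $\Pr(\sup_tw_ie^{-\Lambda_i}>x)\le((\beta+\ell)/x)^\ell$. This is summable in $i$ for $\ell=\lceil\log i\rceil$ and $x=(\log i)^2$.

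(c) Let $X_i(t)=w_i(t)\prod_{n=b_i}^{t-1}(1+\lambda_i(n))^{-1}$, with $X_i=\beta$ before time $b_i$. This is a martingale, and $X_i\ge w_ie^{-\Lambda_i}$. Since $(1+\lambda)^2\ge1+2\lambda$, the case $\ell=2$ above gives $\E X_i^2\le\beta(\beta+1)$. Only one node is chosen per step, so the increments of different $X_i$ have nonpositive conditional covariance. Hence $\sum_{i\in I_j}X_i(t)$ has variance at most $\beta|I_j|$. By Doob's inequality, it ever exceeds $\beta|I_j|+|I_j|^{2/3}$ with probability at most $\beta|I_j|^{-1/3}$, which is summable over large $j$.
\end{proof}

The next lemma shows that the missing edges belong to early nodes.

\begin{lemma}\label{lem:early}
$\displaystyle\lim_{N\to\infty}\liminf_{t\to\infty}\frac1t\sum_{i\le N}w_i(t)\ge\rho$.
\end{lemma}
\begin{proof}
\emph{The largest weight.} Divide the upper bound in \eqref{eq:Z} by $tZ_t$ and sum over time. By \eqref{eq:U},
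\[
\log t\le(B+\eta)(u+o(1))\log t+(\rho+\eta)\Lambda_*(t).
\]
Since $\eta$ is arbitrary and $1-uB=\rho$, we get $\Lambda_*(t)\ge(1-o(1))\log t$. With \cref{lem:mart}(a),
\begin{equation}\label{eq:D}
(1-o(1))\log t\le\Lambda_*(t)\le\log D_t+O(1)\le\log t+O(1).
\end{equation}

\emph{Late nodes start slowly.} Fix $\eta\in(0,1-u)$. We claim that for some $\delta\in(0,1/4)$ and all large $i$,
\begin{equation}\label{eq:slow}
\Lambda_i(t)\le(u+\eta)\log(t/b_i)+\eta\qquad\text{for }b_i\le t\le t_i:=\lfloor b_i^{1+\delta}\rfloor .
\end{equation}
We use induction on $t$, the case $t=b_i$ being trivial. Write $s=\log b_i$ and $\tau=\log(t/b_i)\le\delta s$. For $b_i\le n<t$, the inductive hypothesis and \cref{lem:mart}(b) give $\log w_i(n)\le\tau+3\log s$, while \eqref{eq:D} gives $\log D_n\ge s/2$. So $w_i(n)\le D_n^\sigma$, where $\sigma=2(\tau+3\log s)/s<1$.

By \eqref{eq:U}, $\sum_{n=b_i}^{t-1}1/Z_n\le U:=(u+\eta/2)\tau+\eta/2$. By \eqref{eq:D}, $\Lambda_*(t)\le2s$. Since $\eps_n>0$, H\"older's inequality gives
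\[
\Lambda_i(t)\le\sum_{n=b_i}^{t-1}\Big(\frac1{Z_n}\Big)^{1-\sigma}\Big(\frac{D_n^{\eps_n}}{Z_n}\Big)^{\sigma}
\le U\Big(\frac{2s}U\Big)^\sigma .
\]
Moreover,
\[
\sigma\log\frac{2s}U\le\frac{2\tau}s\log\frac{2s}{u\tau}+\frac{6\log s}s\log\frac{4s}\eta .
\]
The first term is uniformly small when $\delta$ is small, and the second vanishes as $i\to\infty$. We can therefore make $(2s/U)^\sigma\le(u+\eta)/(u+\eta/2)<2$, which proves \eqref{eq:slow}.

\emph{Nodes with $t>t_i$.} For large times, $\lambda_i(n)\le D_n^{\eps_n}/Z_n$. So \eqref{eq:D} and \eqref{eq:slow} give
\[
\Lambda_i(t)\le\Lambda_i(t_i)+\Lambda_*(t)-\Lambda_*(t_i)
\le\log t-[1+\delta(1-u-\eta)-o(1)]\log i
\]
as $i\to\infty$, uniformly in $t>t_i$. By \cref{lem:mart}(b), $w_i(t)\le t\,i^{-1-\delta'}$ for some $\delta'>0$ and all large $i$. Such nodes with $i>N$ have total weight $O(N^{-\delta'}t)$.

\emph{Nodes with $t\le t_i$.} The smallest such $i$ tends to infinity with $t$, and $t/b_i\le(1+o(1))n_t/i$. Apply \eqref{eq:slow} and \cref{lem:mart}(c) with $\kappa=e^\eta$ to each block $I_j$. The total weight of these nodes is at most
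\[
e^\eta(\beta+o(1))\sum_{i\le\kappa n_t}\Big(\frac{\kappa n_t}i\Big)^{u+\eta}
\le\Big(\frac{e^{2\eta}\beta}{m(1-u-\eta)}+o(1)\Big)t .
\]
The constant tends to $B$ as $\eta\to0$. Since all nodes together have weight $(B+\rho)t+O(1)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ties}
For any two distinct nodes $i$ and $j$, the ratio $w_i(t)/w_j(t)$ tends to $0$ or to $\infty$.
\end{lemma}
\begin{proof}
Both weights diverge, by \eqref{eq:U} and \cref{lem:mart}(a). Fix a deterministic time $T\ge\max(b_i,b_j)$, and start a P\'olya urn from $(w_i(T),w_j(T))$. Whenever a later choice falls in $\{i,j\}$, use one fresh uniform variable to decide both that choice and the next draw from the urn. In each process, select the heavier side if the variable is below its conditional probability.

The two processes have the same total weight, so their absolute gaps are integers of equal parity. While $\alpha_t\ge1$, the network's gap stays at least as large as the urn's. Indeed, if the gaps are equal, then the network's grows whenever the urn's does. If they differ by at least two, then one step cannot reverse their order. The urn's proportion converges to a Beta variable, which almost surely differs from $1/2$. Since $\alpha_t\ge1$ eventually, a union over $T$ gives $\liminf|\log(w_i/w_j)|>0$.

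The increments of $\log(w_i/w_j)$ vanish, so we may assume that $w_i\ge e^\eta w_j\ge e^\eta$ for some $\eta>0$ and all large $t$. Then $\lambda_i-\lambda_j\ge\eta\eps_t/Z_t$. By \cref{lem:feedback} and \eqref{eq:U}, the times in $[e^r,e^{r+1})$ contribute at least a constant multiple of $1/r$ to $\sum_t\eps_t/Z_t$. So $\Lambda_i-\Lambda_j\to\infty$, and \cref{lem:mart}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of \cref{thm:hub}]
\emph{Parts i and ii.} By \cref{lem:ties}, every finite set of nodes has one member that carries all but a vanishing fraction of its weight. By \cref{lem:early}, some node $i^*$ therefore has $\liminf w_{i^*}/t>0$. All weights are $O(t)$, so \cref{lem:ties} gives $w_i/w_{i^*}\to0$ for every other $i$. \Cref{lem:early} now gives $\liminf w_{i^*}/t\ge\rho$. Nodes with in-degree above a large constant have total weight at most $(\rho+\eta)t$, so part i follows. Part ii then follows from \cref{lem:feedback}.

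\emph{Part iii.} Fix $i\ne i^*$, and put
\[
\ell_t=\Lambda_{i^*}(t)-\Lambda_i(t)=\log(w_{i^*}/w_i)+O(1)\to\infty,\qquad z_t=\ell_t/\log t .
\]
\Cref{lem:feedback} gives $t\lambda_{i^*}(t)\to ue^c=1$. Hence
\[
\ell_{t+1}-\ell_t=\lambda_{i^*}(t)\big[1-(w_i/w_{i^*})^{\eps_t}\big]=(1+o(1))\frac{1-e^{-cz_t}}t,
\]
and so
\[
\log z_{t+1}-\log z_t=\frac1{t\log t}\Big(\frac{1-e^{-cz_t}}{z_t}-1+o(1)\Big).
\]
The step sizes $1/(t\log t)$ vanish and have infinite sum. The function $(1-e^{-cz})/z$ decreases strictly from $c$ to $0$ on $(0,\infty)$. If $c>1$, then $z_t$ converges to the point where this function equals one, which is $1-\zeta$. If $c\le1$, then $z_t\to0=1-\zeta$, and summing the display gives $\ell_t=(\log t)^{c+o(1)}$. This proves the claims about fixed nodes.

It remains to bound the second-largest degree from above when $c>1$. Take $\zeta'\in(\zeta,1)$, so that $e^{-c(1-\zeta')}<\zeta'$. Let $i$ be large, and suppose that $w_i(n)\le n^{\zeta'}$ for $b_i\le n<t$. For those $n$, we have $n\lambda_i(n)\le e^{-c(1-\zeta')}+o(1)\le\zeta'$. \Cref{lem:mart}(b) then gives
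\[
w_i(t)\le e(\log i)^2(t/b_i)^{\zeta'}\le t^{\zeta'} .
\]
By induction, this holds for all $t\ge b_i$. The finitely many remaining nodes were treated above.
\end{proof}

\section{Estimation}

Suppose that an analyst observes one growing network in the interior of the wedge. The limiting degree distribution depends on $(\theta,a)$ only through $(1-\theta)/a$, so it cannot separate the base preference from the context effect. Identifying an LCL requires choice sets with different mean features~\cite{tb}, and here the mean feature $\bar x_t=x_{C_t}$ converges. \Cref{thm:hub} shows that it converges slowly enough to reveal both parameters.

\begin{proposition}\label{prop:est}
Suppose that both inequalities in \eqref{eq:wedge} are strict. Almost surely:
\begin{enumerate}
\item[i.] The maximum likelihood estimate of the log-degree coefficient in a context-free MNL, fitted to the first $t$ choices, converges to one.
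\item[ii.] The estimates
\[
\hat a_t=\frac{-\log L^{-1}(\bar x_t)}{(\bar x_{\lfloor\sqrt t\rfloor}-\bar x_t)\log t},
\qquad\hat\theta_t=1-\hat a_t\bar x_t
\]
are defined for all large $t$ and converge to $a$ and $\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The MNL log-likelihood is concave in its coefficient $\alpha$. Its derivative is the sum of the chosen log-degrees minus the sum of their expectations under $\alpha$. The choices of $i^*$ make the first sum at least $(\rho-o(1))t\log t$. A positive fraction of choices go to nodes of in-degree zero, so this sum is at most $(1-\eta)t\log t$ for some $\eta>0$.

For fixed $\alpha<1$, each expectation is $O(1)$, since the mean weight is bounded. For fixed $\alpha>1$ and any $\delta\in(0,1)$, the nodes with $w_i(n)\le n^{1-\delta}$ have $\sum w_i^\alpha=o(n^\alpha)$, which is negligible next to $w_{i^*}^\alpha$. So the expectation at time $n$ is $(1-o(1))\log n$. The derivative is therefore eventually positive at each $\alpha<1$ and eventually negative at each $\alpha>1$.

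(ii) We have $\bar x_t=(\alpha_t-\theta)/a=L(u)+(c+o(1))/(a\log t)$. So the numerator of $\hat a_t$ tends to $-\log u=c$, and the denominator tends to $c/a$. Finally, $\theta=1-aL(u)$.
\end{proof}

The estimates in part ii use only two snapshots. We offer them as a proof of identifiability and make no claim about their accuracy at realistic sizes.

\section{Discussion}

Context effects have mainly been studied as a way to explain and predict individual choices. Our results show that they can also determine the large-scale structure of a network. For any positive context effect of log-degree on itself, however small, an interval of base preferences leads to linear preferential attachment. A fitted exponent near one therefore need not reflect a fixed preference of the choosers. The mechanism also makes a testable prediction, since it ties the largest node's share of edges to the degree exponent through $\gamma=2+\beta/(m(1-\rho))$. For $m=\beta=1$, this is the Superstar relation, whose degree distribution was found to fit retweet graphs~\cite{bsz}. We have not tested whether context effects are the cause in those data.

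Some questions outside the wedge remain open. When $a>0$ and $\theta+aL(u_0)<1$, we rule out a scale-free limit but do not prove that the degree distribution converges. When $a<0$, we show that the network is not almost surely scale-free, but we do not always show that the probability is zero.

Our choosers also see the entire network. In triadic closure, choice sets are neighborhoods, so each region of the graph has its own attachment exponent. It would be interesting to know whether local feedback drives these exponents to one as well.

\begin{thebibliography}{99}
\bibitem{btw} P. Bak, C. Tang, and K. Wiesenfeld. Self-organized criticality: An explanation of the $1/f$ noise. \emph{Phys. Rev. Lett.} 59, 1987.
\bibitem{ba} A.-L. Barab\'asi and R. Albert. Emergence of scaling in random networks. \emph{Science} 286, 1999.
\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
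\bibitem{bbc} A. Ben-Hamou, N. Broutin, and C. Cazaux. Sublinear multi-type preferential attachment. arXiv:2611.06904, 2026.
\bibitem{bsz} S. Bhamidi, J. M. Steele, and T. Zaman. Twitter event networks and the Superstar model. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{bb} G. Bianconi and A.-L. Barab\'asi. Bose--Einstein condensation in complex networks. \emph{Phys. Rev. Lett.} 86, 2001.
\bibitem{brst} B. Bollob\'as, O. Riordan, J. Spencer, and G. Tusn\'ady. The degree sequence of a scale-free random graph process. \emph{Random Structures \& Algorithms} 18, 2001.
\bibitem{bk} N. V. Brilliantov and P. L. Krapivsky. Non-scaling and source-induced scaling behaviour in aggregation model of movable monomers and immovable clusters. \emph{J. Phys. A} 24, 1991.
\bibitem{cg} R. Cerf and M. Gorny. A Curie--Weiss model of self-organized criticality. \emph{Ann. Probab.} 44, 2016.
\bibitem{csv} J. Choi, S. Sethuraman, and S. C. Venkataramani. A scaling limit for the degree distribution in sublinear preferential attachment schemes. arXiv:1402.4088, 2014.
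\bibitem{jeong} H. Jeong, Z. N\'eda, and A.-L. Barab\'asi. Measuring preferential attachment in evolving networks. \emph{Europhys. Lett.} 61, 2003.
\bibitem{kk} P. L. Krapivsky and D. Krioukov. Scale-free networks as preasymptotic regimes of superlinear preferential attachment. \emph{Phys. Rev. E} 78, 2008.
\bibitem{kr} P. L. Krapivsky and S. Redner. Organization of growing random networks. \emph{Phys. Rev. E} 63, 2001.
\bibitem{krl} P. L. Krapivsky, S. Redner, and F. Leyvraz. Connectivity of growing random networks. \emph{Phys. Rev. Lett.} 85, 2000.
\bibitem{lynn} C. W. Lynn, C. M. Holmes, and S. E. Palmer. Emergent scale-free networks. arXiv:2210.06453, 2022.
\bibitem{mcfadden} D. McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, 1974.
\bibitem{mori} T. F. M\'ori. The maximum degree of the Barab\'asi--Albert random tree. \emph{Combin. Probab. Comput.} 14, 2005.
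\bibitem{os} R. Oliveira and J. Spencer. Connectivity transitions in networks with super-linear preferential attachment. \emph{Internet Math.} 2, 2005.
\bibitem{overgoor} J. Overgoor, A. R. Benson, and J. Ugander. Choosing to grow a graph: Modeling network formation as discrete choice. In \emph{WWW}, 2019.
\bibitem{rt} B. R\'ath and B. T\'oth. Erd\H{o}s--R\'enyi random graphs $+$ forest fires $=$ self-organized criticality. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{rtv} A. Rudas, B. T\'oth, and B. Valk\'o. Random trees and general branching processes. \emph{Random Structures \& Algorithms} 31, 2007.
\bibitem{small} M. Small, Y. Li, T. Stemler, and K. Judd. Super-star networks: Growing optimal scale-free networks via likelihood. arXiv:1305.6429, 2013.
\bibitem{sornette} D. Sornette. Critical phase transitions made self-organized: A dynamical system feedback mechanism for self-organized criticality. \emph{J. Phys. I France} 2, 1992.
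\bibitem{tb} K. Tomlinson and A. R. Benson. Learning interpretable feature context effects in discrete choice. arXiv:2009.03417, 2020.
\end{thebibliography}

\end{document}
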